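\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{times}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pref}{\mathit{pref}}
\newcommand{\red}{\mathit{red}}
\newcommand{\ltlG}{\mathbf{G}}
\newcommand{\ltlF}{\mathbf{F}}
\newcommand{\ltlX}{\mathbf{X}}

\begin{document}

\title{Monitorability of $\omega$-languages\\ given together with their complements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  A monitor sees only a finite part of an infinite behaviour. Accordingly, an
  $\omega$-language is called \emph{monitorable} if every finite observation
  has a finite extension that settles membership in the language. Deciding
  this property is PSpace-complete for nondeterministic B\"uchi automata, so
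  the usual route from a temporal logic through automata takes exponential
  space.

  This paper shows that the problem becomes exponentially easier when a
  B\"uchi automaton for the complement is supplied as well. For two such
  automata, of total size $n$ and otherwise unrestricted, monitorability is
  decidable in space $O(\log^6 n)$, and also in time $n^{O(\log n)}$. Hence it
  is in PSpace for \emph{every} formalism whose specifications, and their
  negations, translate into B\"uchi automata in polynomial space. In
  particular, it is PSpace-complete for two-way alternating parity automata
  and for the linear-time $\mu$-calculus with past, even relative to a system
  model given by a B\"uchi automaton. The time bound carries over to
  complementary visibly pushdown automata, and monitorability of the nested
  word temporal logic NWTL is ExpTime-complete.
\end{abstract}

\section{Introduction}
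\label{sec:intro}

In runtime verification, a specification describes infinite behaviours, while
the monitor that checks it has only read a finite word at any given time. The
monitor may announce a verdict once all infinite continuations of this word
satisfy the specification, or once all of them violate it. For some
specifications, such as ``the server responds infinitely often,'' this never
happens. Others allow a verdict at first, but no longer after certain
observations. A specification is \emph{monitorable} if a verdict remains
possible whatever has been observed. The notion goes back to Pnueli and Zaks
\cite{PZ} and to Bauer, Leucker and Schallhart \cite{BLS}.

Bauer \cite{Bauer} studied the complexity of recognising monitorable
specifications. His main theorem states that the problem is PSpace-complete
for formulae of linear-time temporal logic (LTL), for nondeterministic B\"uchi
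automata (NBAs), and for $\omega$-regular expressions. The result for NBAs is
also proved by Diekert, Muscholl and Walukiewicz \cite{DMW}. The argument for
LTL, however, relies on a polynomial-space test for liveness, and liveness of
LTL formulae was later shown to be ExpSpace-complete \cite{DMW,KV}. Diekert et
al.\ therefore list the LTL problem as open, between PSpace and ExpSpace. Peled
and Havelund \cite{PH} subsequently stated that it is ExpSpace-complete. That
statement is incompatible with the results below, and we return to it in
Sec.~\ref{sec:mon}.

The ExpSpace bound comes from translating a formula into an exponentially
large NBA and solving a PSpace-complete problem on the result. The same route
gives ExpSpace for richer formalisms, with fixpoints, past operators or
two-way alternation. It ignores one thing that all these formalisms offer,
namely an equally small automaton for the negated specification.

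The main contribution of this paper is that the second automaton saves an
exponential. Given NBAs of total size $n$ for a language and for its
complement, monitorability can be decided in space $O(\log^6 n)$, and also in
time $n^{O(\log n)}$ (Theorem~\ref{thm:main}). The automata need not be
deterministic in either direction, nor unambiguous. This may be unexpected,
since on the same inputs it is still PSpace-hard to decide whether a verdict
is possible after one \emph{given} observation
(Proposition~\ref{prop:single}).

As a consequence, the PSpace bound stated in \cite{Bauer} for three formalisms
holds for every formalism that can be translated into such pairs of automata
in polynomial space (Theorem~\ref{thm:transfer}). This includes those three,
and it gives PSpace-completeness for two-way alternating parity automata and
for the linear-time $\mu$-calculus with past (Theorem~\ref{thm:complete}). The
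bound persists under an assumption on the monitored system, in the sense of
Henzinger and Sara\c{c} \cite{HS}, if the assumption is given by an NBA. With
an LTL formula as the assumption, monitorability of LTL is ExpSpace-complete
(Proposition~\ref{prop:ltlass}). Finally, the method is not confined to
$\omega$-regular languages. Time $n^{O(\log n)}$ suffices for complementary
visibly pushdown automata (Theorem~\ref{thm:vpa}), and monitorability of NWTL
is ExpTime-complete (Theorem~\ref{thm:nwtl}).

The technical core is to decide whether a regular language of finite words has
a forbidden factor. For nondeterministic automata this is PSpace-complete
\cite{KRS}. The closest earlier work concerns unambiguous automata, for which
Kiefer and Mascle \cite{KM} solve it in polynomial time by linear algebra (see
also \cite{KR}). There, the transition matrices already form a linear
representation of the language. For ambiguous automata they do not, and we
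obtain a substitute from the protocol of Aho, Ullman and Yannakakis \cite{AUY}
in communication complexity.

\paragraph{Outline.}
Sec.~\ref{sec:basics} fixes notation, and Sec.~\ref{sec:mon} states the
decision problem. Sec.~\ref{sec:views} describes monitorability first by
forbidden factors and then by linear equations. Sec.~\ref{sec:pairs} proves
the main theorem, which Sec.~\ref{sec:logics} applies to logics and two-way
automata. Sec.~\ref{sec:vpa} treats visibly pushdown languages, and
Sec.~\ref{sec:end} concludes.

\section{Notions and notation}
\label{sec:basics}

Let $\Sigma$ be a finite nonempty alphabet. For a logic with atomic
propositions $AP$, it is $2^{AP}$. We write $u,v,w,x,y$ for finite words,
$\varepsilon$ for the empty word, and $\alpha$ for an infinite word. For
$L\subseteq\Sigma^\omega$, let $\overline L$ be its complement, $\pref(L)$ the
set of finite prefixes of its members, and $L/\alpha:=\{u\mid u\alpha\in L\}$.
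The bracket $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise. Vector
spaces are over $\bbQ$, and logarithms are to base~$2$.

Both NBAs and nondeterministic finite automata (NFAs) are written
$\cA=(\Sigma,Q,Q_0,\delta,F)$, with $Q\neq\emptyset$. The accepted language is
$\cL(\cA)$, and $\cA(q)$ is $\cA$ with $q$ as its only initial state. The
relation $\delta_\cA(w)\subseteq Q\times Q$ contains $(p,p')$ if $w$ labels a
path from $p$ to $p'$.

\begin{definition}
  A \emph{complementary pair} for a language consists of two automata
  $(\cA,\cB)$ of the same kind and over the same alphabet, such that $\cA$
  accepts the language and $\cB$ its complement. Its \emph{size} is the length
  of an encoding that lists all letters, states and transitions. The
  \emph{profile} of a word $w$ is $(\delta_\cA(w),\delta_\cB(w))$.
\end{definition}
Complementarity is a promise on the input, which our algorithms do not check.
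Exchanging the two automata gives a pair for the complement. From pairs for
two languages, a product and a disjoint union give a pair for their
intersection, in logarithmic space.

Space bounds refer to the work tape of a deterministic machine. We use two
standard facts. First, graph reachability and the rank of a $0/1$-matrix over
$\bbQ$ can be computed in space $O(\log^2 n)$ on inputs of length $n$, by
Savitch's theorem and by \cite{Mulmuley,Borodin}, respectively. Both can also
be computed in polynomial time. Second, if $k$ transducers each work in space
$s$, and the input and all intermediate results have length $2^{O(s)}$, then
their composition can be computed in space $O(ks)$, by recomputing
intermediate symbols on demand. Where we state both a space bound and a time
bound, we do not claim that one implementation meets both.

\section{When is a verdict still possible?}
\label{sec:mon}

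A word $u$ is a \emph{good} prefix of $L\subseteq\Sigma^\omega$ if
$u\Sigma^\omega\subseteq L$, and a \emph{bad} prefix if
$u\Sigma^\omega\subseteq\overline L$. The remaining words are
\emph{undetermined}. They form the prefix-closed set
\[
U(L):=\pref(L)\cap\pref(\overline L).
\]

\begin{definition}
  A word $u$ is \emph{ugly} for $L$ if $u\Sigma^*\subseteq U(L)$. The language
  $L$ is \emph{monitorable} if no word is ugly for it. The
  \emph{monitorability problem} of a formalism asks whether the language of a
  given specification is monitorable.
\end{definition}
The definition suggests guessing a word and testing whether it is ugly, as the
algorithms in \cite{Bauer,DMW} do. An automaton for the complement does not
make this test easier.

\begin{proposition}
  \label{prop:single}
  Given a complementary pair of NBAs for $L$, it is PSpace-hard to decide
  whether $\varepsilon$ is ugly for $L$.
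\end{proposition}

\begin{proof}
  It is PSpace-hard to decide whether complete deterministic finite automata
  (DFAs) $\cD_1,\dots,\cD_k$ over an alphabet $\Gamma$ accept a common word
  \cite{Kozen}. Add new letters $\#_1,\dots,\#_k$, and call the longest prefix
  of a word that uses only letters of $\Gamma$ its \emph{head}. Let $L$ consist
  of the words $u\#_i^\omega$ whose head is rejected by $\cD_i$. Then
  $\overline L$ consists of the words $u\#_i^\omega$ whose head is accepted by
  $\cD_i$, the words with infinitely many letters from $\Gamma$, and the words
  that are not eventually constant. Both languages have NBAs of polynomial
  size, since an automaton can guess $i$ and simulate $\cD_i$ alone.

  There is no good prefix, because $ua^\omega\notin L$ for $a\in\Gamma$. If $u$
  is bad, then $u\#_i^\omega\notin L$ for all $i$, so every $\cD_i$ accepts the
  head of $u$. Conversely, if every $\cD_i$ accepts $w$, then $w\#_1$ is bad.
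  Hence $\varepsilon$ is ugly if and only if the DFAs accept no common word.
  \qed
\end{proof}
Our algorithm will decide whether an ugly word exists without testing any
particular word.

\paragraph{Examples.}
Every word is ugly for $\psi:=(a\leftrightarrow\ltlG\ltlF b)$, since the truth
of $\ltlG\ltlF b$ can be chosen freely after any prefix. In contrast,
$\ltlF\psi$ is monitorable. Once one position with $a$ and one without have
been seen, $\psi$ is bound to hold at one of the two, so the word read is a
good prefix of $\ltlF\psi$. The reduction from liveness in \cite{PH}, as we
understand it, uses the claim that, for satisfiable $\psi$, the formula
$\ltlF\psi$ is monitorable only if $\psi$ has a good prefix. This example
refutes that claim.

\section{Two views of monitorability}
\label{sec:views}

In this section $\Delta$ is a monoid. Until Sec.~\ref{sec:vpa}, only
$\Delta=\Sigma^*$ is needed. A set $K\subseteq\Delta$ is \emph{recognisable} if
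$K=h^{-1}(h(K))$ for a morphism $h$ from $\Delta$ onto a finite monoid. The
recognisable subsets of $\Sigma^*$ are the regular languages.

\subsection{The factor view}

\begin{definition}
  An element $w\in\Delta$ is a \emph{forbidden factor} of $K\subseteq\Delta$ if
  $xwy\notin K$ for all $x,y\in\Delta$. A set with a forbidden factor is
  \emph{thin}.
\end{definition}
The first lemma is essentially the reset word argument of
\cite[Proposition~3]{DMW}.

\begin{lemma}
  \label{lem:thin}
  Let $U=K_1\cup\dots\cup K_r\subseteq\Delta$ be recognisable, and suppose that
  $xy\in U$ implies $x\in U$ for all $x,y\in\Delta$. Then there is no
  $x\in\Delta$ with $x\Delta\subseteq U$ if and only if every $K_i$ is thin.
\end{lemma}

\begin{proof}
  If $w_i$ is a forbidden factor of $K_i$ for each $i$, then
  $xw_1\cdots w_r\notin U$ for every $x$.

  Conversely, suppose that every $x$ has an extension outside $U$. Let $h$
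  recognise $U$, and let $h(\Delta)=\{h(x_1),\dots,h(x_k)\}$. Choose
  $v_1,\dots,v_k$ in turn so that $x_iv_1\cdots v_i\notin U$, and put
  $w:=v_1\cdots v_k$. Extensions of elements outside $U$ stay outside $U$, so
  $x_iwy\notin U$ for all $i$ and $y$. Every $x$ has the same image as some
  $x_i$. Thus $w$ is a forbidden factor of $U$, and hence of every $K_i$.
  \qed
\end{proof}

We have no small complementary pair for $U(L)$ itself. However, $U(L)$ is a
union of few languages that do have small pairs.

\begin{lemma}
  \label{lem:cover}
  Given complementary pairs of NBAs for $L_0$ and $L_1$, of total size $n$, one
  can compute complementary pairs of NFAs for at most $n^2$ languages whose
  union is $\pref(L_0)\cap\pref(L_1)$. The output has polynomial size. It can
  be computed in space $O(\log^2 n)$, and also in polynomial time.
\end{lemma}

\begin{proof}
  Let $(\cA,\cB)$ be the pair for $L\in\{L_0,L_1\}$. For each state $p$ of
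  $\cA$ with $\cL(\cA(p))\neq\emptyset$, choose
  $\alpha_p=u_pv_p^\omega\in\cL(\cA(p))$ with $|u_p|,|v_p|\le n$. To be
  definite, take the least final state that is reachable from $p$ and lies on a
  cycle, and the lexicographically first shortest path and cycle. Then
  \begin{equation}
    \label{eq:pref}
    \pref(L)=\textstyle\bigcup_p L/\alpha_p.
  \end{equation}
  The inclusion from right to left is clear. If $u\in\pref(L)$, then some
  accepting run reads $u$ first and reaches a state $p$ with nonempty language,
  and so $u\alpha_p\in L$.

  In both $\cA$ and $\cB$, declare final exactly those states from which
  $\alpha_p$ is accepted. Read as NFAs, the two automata now accept
  $L/\alpha_p$ and $\overline L/\alpha_p=\Sigma^*\setminus(L/\alpha_p)$. All
  steps reduce to reachability queries in graphs of polynomial size. Finally,
  intersect each term of \eqref{eq:pref} for $L_0$ with each term for $L_1$.
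  \qed
\end{proof}

\subsection{The corresponding linear view}

For $K\subseteq\Delta$ and $x,y\in\Delta$, define $\chi_{x,y}:\Delta\to\bbQ$ by
\[
\chi_{x,y}(w):=[xwy\in K].
\]
Let $V(K)$ be the linear span of these functions. Let $V^+(K)$ be the span of
$V(K)$ and the constant function $\one$. If $K$ is recognisable, both spaces
have finite dimension, since their members factor through a finite monoid. The
next proof sums over a group in the minimal ideal, a familiar device in the
theory of codes (cf.\ \cite{BPR}).

\begin{lemma}
  \label{lem:linear}
  A recognisable set $K$ is thin if and only if $\one\notin V(K)$.
\end{lemma}

\begin{proof}
  Every function in $V(K)$ vanishes at a forbidden factor of $K$. So if $K$ is
  thin, then $\one\notin V(K)$.

  Suppose that $K$ is not thin, and let the morphism $h$ onto the finite monoid
  $N$ recognise it. The minimal ideal of a finite monoid contains an idempotent
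  $e$, and $G:=eNe$ is a group with identity $e$. For each $g\in G$ choose
  $z_g\in\Delta$ with $h(z_g)=g$. As $z_e$ is not a forbidden factor, there are
  $x,y$ with $xz_ey\in K$. For any $w$, the elements
  $h(z_gwz_e)=g\cdot eh(w)e$ run through $G$ exactly once as $g$ does. Hence
  \[
  \sum_{g\in G}\chi_{xz_g,\,z_ey}(w)
  =\bigl|\{g\in G\mid h(x)\,g\,h(y)\in h(K)\}\bigr|.
  \]
  The right-hand side does not depend on $w$, and it is positive because $g=e$
  is counted. Thus $\one\in V(K)$.
  \qed
\end{proof}

\paragraph{Examples.}
Let $\Delta=\{a,b\}^*$. For the thin language $b^*$, each $\chi_{x,y}$ is
either zero or the indicator function of $b^*$. For the language of words with
an even number of $a$'s, which is not thin, we have
$\chi_{\varepsilon,\varepsilon}+\chi_{a,\varepsilon}=\one$.

\medskip
The condition $\one\in V(K)$ is a linear system with an equation for each $w$
and an unknown for each $(x,y)$. We now cut it down. A space $V$ of functions
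$\Delta\to\bbQ$ is \emph{stable} if with $f$ it contains $w\mapsto f(xwy)$ for
all $x,y\in\Delta$. Clearly $V^+(K)$ is stable. For $W,W'\subseteq\Delta$, say
that $W$ \emph{spans} $W'$ with respect to $V$ if every $f\in V$ that vanishes
on $W$ also vanishes on $W'$. This relation is transitive. The arguments in
the next lemma are standard for weighted automata and go back to
Sch\"utzenberger \cite{Sch}.

\begin{lemma}
  \label{lem:span}
  Let $V$ be stable and of dimension at most $d<\infty$.
  \begin{enumerate}
  \item[(i)] If $W_1$ spans $W_1'$ and $W_2$ spans $W_2'$, then $W_1W_2$ spans
    $W_1'W_2'$.
  \item[(ii)] If $\Delta=\Sigma^*$, then the words of length less than $d$ span
    $\Delta$.
  \item[(iii)] Let $V=V^+(K)$ for a recognisable $K$, and let $W$ span
    $\Delta$. Then $K$ is not thin if and only if some linear combination of
    the functions $\chi_{x,y}$ with $x,y\in W$ takes the value $1$ everywhere
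    on $W$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) Let $f\in V$ vanish on $W_1W_2$. For $y\in W_2$, the function
  $w\mapsto f(wy)$ vanishes on $W_1$, and hence on $W_1'$. So for $x\in W_1'$,
  the function $w\mapsto f(xw)$ vanishes on $W_2$, and hence on $W_2'$.

  (ii) Let $V_k$ consist of the $f\in V$ that vanish on all words of length
  less than $k$. A function $f\in V$ lies in $V_{k+1}$ if and only if
  $f(\varepsilon)=0$ and $w\mapsto f(aw)$ lies in $V_k$ for each letter $a$.
  Thus $V_k=V_{k+1}$ implies $V_{k+1}=V_{k+2}$. The chain
  $V=V_0\supseteq V_1\supseteq\cdots$ is therefore constant from index $d$
  onwards, and its intersection is $\{0\}$. So $V_d=\{0\}$.

  (iii) Only the zero function in $V$ vanishes on $W$. As $V$ has finite
  dimension, the evaluations at elements of $W$ generate its dual space. So for
  each $x\in\Delta$ there are coefficients $\lambda_{x,x'}$, almost all zero,
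  such that $f(x)=\sum_{x'\in W}\lambda_{x,x'}f(x')$ for all $f\in V$. Applying
  this to $\chi_{\varepsilon,wy}$ at $x$, and then to $\chi_{x'w,\varepsilon}$
  at $y$, gives
  \[
  \chi_{x,y}(w)=\sum_{x',y'\in W}\lambda_{x,x'}\lambda_{y,y'}\,\chi_{x',y'}(w)
  \qquad\text{for all }w\in\Delta.
  \]
  Hence the $\chi_{x,y}$ with $x,y\in W$ generate $V(K)$. Moreover, if
  $f\in V(K)$ equals $1$ on $W$, then $f-\one\in V$ vanishes on $W$, so
  $f=\one$. The claim now follows from Lemma~\ref{lem:linear}.
  \qed
\end{proof}

\section{The monitorability problem of complementary B\"uchi automata}
\label{sec:pairs}

To use Lemma~\ref{lem:span}, we need a bound on the dimension of $V^+(K)$ and a
way of recognising redundant words. Both come from a short vector that can be
read off the profile of a word.

\subsection{Fingerprints}

The following construction is the protocol of Aho, Ullman and Yannakakis
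\cite{AUY}. We spell it out because we need to compute its ingredients.

Fix nonempty finite sets $I$ and $J$, a linear order on $I$, and a relation
$E\subseteq I\times J$. Write $E(i):=\{j\mid (i,j)\in E\}$. Call $i\in I$
\emph{light} for $S\subseteq J$ if $|S\cap E(i)|\le|S|/2$, and \emph{heavy}
otherwise. Put $\ell:=\lfloor\log|J|\rfloor+1$. A sequence
$t=(i_1,\dots,i_\ell)\in I^\ell$ determines sets
\begin{equation}
  \label{eq:halve}
  S_0:=J,\qquad
  S_k:=\begin{cases}
    S_{k-1}\cap E(i_k)&\text{if $i_k$ is light for $S_{k-1}$,}\\
    S_{k-1}\setminus E(i_k)&\text{if $i_k$ is heavy for $S_{k-1}$.}
  \end{cases}
\end{equation}
In both cases $|S_k|\le|S_{k-1}|/2$, so $S_\ell=\emptyset$.

\begin{definition}
  For $P\subseteq I$ and $t\in I^\ell$, let $Z_t(P):=1$ if for every
  $k\in\{1,\dots,\ell\}$ either
  \begin{itemize}
  \item $i_k$ is the least element of $P$ that is light for $S_{k-1}$, or
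  \item $i_k$ is heavy for $S_{k-1}$, and no element of $P$ is light for
    $S_{k-1}$.
  \end{itemize}
  Otherwise let $Z_t(P):=0$. The \emph{fingerprint} $\Phi(P)$ is the vector of
  all $Z_t(P)$, with one further coordinate equal to $1$. Its length is
  $D:=|I|^\ell+1$.
\end{definition}

\begin{lemma}
  \label{lem:auy}
  Let $X,C$ be sets and $f:X\times C\to\{0,1\}$. Suppose that each $w\in X$ is
  assigned sets $I_w\subseteq I$, $J_w\subseteq J$, and each $\gamma\in C$ sets
  $I_\gamma\subseteq I$, $J_\gamma\subseteq J$, such that
  \begin{enumerate}
  \item[(a)] $f(w,\gamma)=1$ implies $I_w\cap I_\gamma\neq\emptyset$, and
    $f(w,\gamma)=0$ implies $J_w\cap J_\gamma\neq\emptyset$;
  \item[(b)] $I_w\times J_w\subseteq E$ and
    $(I_\gamma\times J_\gamma)\cap E=\emptyset$.
  \end{enumerate}
  Then for each $\gamma$ there is a set $T_\gamma\subseteq I^\ell$ with
  $f(w,\gamma)=\sum_{t\in T_\gamma}Z_t(I_w)$ for all $w\in X$.
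\end{lemma}

\begin{proof}
  Given $w$ and $\gamma$, try to build $i_1,\dots,i_\ell$, together with the
  sets \eqref{eq:halve}, as follows. If $I_w$ has an element that is light for
  $S_{k-1}$, let $i_k$ be the least one. Otherwise, if $I_\gamma$ has an
  element that is heavy for $S_{k-1}$, let $i_k$ be the least one. Otherwise,
  fail.

  If $f(w,\gamma)=1$, the procedure never fails, because an element of
  $I_w\cap I_\gamma$ is either light or heavy. If $f(w,\gamma)=0$, take
  $j\in J_w\cap J_\gamma$. By (b), we have $j\in E(i_k)$ when $i_k$ is chosen
  from $I_w$, and $j\notin E(i_k)$ when it is chosen from $I_\gamma$. So $j$
  belongs to every $S_k$ that is constructed. Since a complete sequence has
  $S_\ell=\emptyset$, the procedure fails.

  Let $T_\gamma$ be the set of those $t$ in which every $i_k$ that is heavy for
  $S_{k-1}$ is the least such element of $I_\gamma$. The procedure succeeds
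  with result $t$ exactly if $Z_t(I_w)=1$ and $t\in T_\gamma$. It is
  deterministic, so there is one such $t$ if $f(w,\gamma)=1$, and none
  otherwise.
  \qed
\end{proof}

\subsection{Deciding monitorability---The unconstrained case}

Fingerprints need not transform linearly when a letter is appended. The
algorithm therefore multiplies profiles, and uses fingerprints only to decide
which profiles to keep.

\begin{theorem}
  \label{thm:nfa}
  Let $K\subseteq\Sigma^*$ be given by a complementary pair of NFAs of size
  $n$, each with at most $m$ states, where $2\le m\le n$. Whether $K$ is thin
  can be decided in space $O(\log^6 n)$, and also in time
  $n^{O(1)}m^{O(\log m)}$.
\end{theorem}

\begin{proof}
  Let $(\cA,\cB)$ be the pair, with state sets $Q_\cA$ and $Q_\cB$.

  \emph{Fingerprints of words.}
  We apply Lemma~\ref{lem:auy} with $X=\Sigma^*$, $C=\Sigma^*\times\Sigma^*$
  and $f(w,(x,y))=[xwy\in K]$. Put $I:=Q_\cA^2$, $J:=Q_\cB^2$,
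  $I_w:=\delta_\cA(w)$, $J_w:=\delta_\cB(w)$, and
  \[
  E:=\textstyle\bigcup_{w\in X}I_w\times J_w .
  \]
  For $\gamma=(x,y)$, let $I_\gamma$ contain $(p,p')$ if, in $\cA$, the word
  $x$ leads from an initial state to $p$ and $y$ leads from $p'$ to a final
  state. Define $J_\gamma$ in the same way from $\cB$. Condition (a) holds
  because $\cA$ accepts $K$ and $\cB$ its complement. The first half of (b)
  holds by definition. If $I_\gamma\times J_\gamma$ met some $I_w\times J_w$,
  both automata would accept $xwy$. This proves the second half.

  Call $\Phi(I_w)$ the fingerprint of $w$. Its length is $D=m^{O(\log m)}$. By
  the lemma, every function in $V^+(K)$ is a linear form in the fingerprint of
  its argument. In particular, $\dim V^+(K)\le D$. For a finite list $W$ of
  words, let $\red(W)$ keep those entries whose fingerprint is not a linear
  combination of the fingerprints of earlier entries. Then $\red(W)$ has at
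  most $D$ entries, and it spans $W$ with respect to $V^+(K)$.

  \emph{The algorithm.}
  Put $r:=\lceil\log D\rceil$, and compute
  \[
  W_0:=\red(\{\varepsilon\}\cup\Sigma),\qquad
  W_{k+1}:=\red(W_kW_k)\quad(0\le k<r).
  \]
  Answer ``not thin'' if the linear system
  \begin{equation}
    \label{eq:system}
    \sum_{x,y\in W_r}\xi_{x,y}\,[xwy\in K]=1\qquad(w\in W_r)
  \end{equation}
  has a rational solution $\xi$, and ``thin'' otherwise.

  By induction and Lemma~\ref{lem:span}(i), $W_k$ spans all words of length at
  most $2^k$. By part (ii), $W_r$ spans $\Sigma^*$. By part (iii), the answer
  is correct.

  \emph{Complexity.}
  Store each word by its profile only. This is enough to form products,
  fingerprints and the coefficients of \eqref{eq:system}. Every list has at
  most $\max(n+1,D^2)$ entries. So all lists and matrices have size
  $(nD)^{O(1)}=2^{O(\log^2 n)}$, uniformly in $k$.

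  Membership in $E$ is reachability in the product of $\cA$ and $\cB$. A
  sequence $t\in I^\ell$ occupies $O(\log^2 n)$ bits. To compute $Z_t(P)$,
  determine in turn, and remember, whether each $i_k$ is light for $S_{k-1}$.
  The sets $S_k$ need not be stored: $j\in S_k$ holds if and only if, for all
  $k'\le k$, we have $j\in E(i_{k'})$ exactly when $i_{k'}$ was found light.
  Their cardinalities can thus be obtained by counting. Hence a coordinate of a
  fingerprint is computable in space $O(\log^2 n)$, and also in polynomial
  time.

  Both $\red$ and the solvability of \eqref{eq:system} amount to comparing
  ranks of $0/1$-matrices of size $(nD)^{O(1)}$. Each of the
  $r+2=O(\log^2 n)$ stages is therefore a transducer that works in space
  $O(\log^2(nD))=O(\log^4 n)$. Their composition works in space $O(\log^6 n)$.
  If intermediate results are stored and ranks are computed in polynomial time,
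  the total time is $(nD)^{O(1)}$.
  \qed
\end{proof}

\begin{theorem}
  \label{thm:main}
  Let $L\subseteq\Sigma^\omega$ be given by a complementary pair of NBAs of
  size $n$. Whether $L$ is monitorable can be decided in space $O(\log^6 n)$,
  and also in time $n^{O(\log n)}$.
\end{theorem}

\begin{proof}
  Lemma~\ref{lem:cover}, applied to $L$ and $\overline L$, gives complementary
  pairs of polynomial size for at most polynomially many languages $K_i$ with
  union $U(L)$. The set $U(L)$ is regular and prefix-closed. By
  Lemma~\ref{lem:thin}, $L$ is monitorable if and only if every $K_i$ is thin.
  Test the $K_i$ one after another by Theorem~\ref{thm:nfa}.
  \qed
\end{proof}

\subsection{Deciding monitorability---The case of an assumption}

Often the monitored system is known to produce only behaviours from a set
$M\subseteq\Sigma^\omega$. Verdicts may then rely on this knowledge, but they
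must also be reached by observations that the system can produce \cite{HS}.

\begin{definition}
  $L$ is \emph{monitorable under} $M$ if every $u\in\pref(M)$ has an extension
  $uv\in\pref(M)$ such that $uv\Sigma^\omega\cap M$ is contained in $L$ or in
  $\overline L$.
\end{definition}

\begin{theorem}
  \label{thm:assume}
  Given complementary pairs of NBAs for $L$ and for $M$, and a DFA for
  $\pref(M)$, of total size $n$, one can decide in space $O(\log^6 n)$ whether
  $L$ is monitorable under $M$.
\end{theorem}

\begin{proof}
  If $M=\emptyset$, the answer is yes. Otherwise $\varepsilon\in\pref(M)$, and
  each word of $\pref(M)$ can be extended by a letter within $\pref(M)$. Define
  $\rho:\Sigma^*\to\pref(M)$ by $\rho(\varepsilon):=\varepsilon$ and
  $\rho(ua):=\rho(u)b$. Here $b=a$ if $\rho(u)a\in\pref(M)$, and otherwise $b$
  is the least letter with $\rho(u)b\in\pref(M)$. Whenever
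  $\rho(u)v\in\pref(M)$, we have $\rho(uv)=\rho(u)v$. So $\rho$ is onto, and
  \[
  \rho(u\Sigma^*)=\rho(u)\Sigma^*\cap\pref(M).
  \]
  Put $U:=\pref(M\cap L)\cap\pref(M\cap\overline L)$. By definition, $L$ is not
  monitorable under $M$ if and only if $x\Sigma^*\cap\pref(M)\subseteq U$ for
  some $x\in\pref(M)$. By the above, this holds if and only if
  $u\Sigma^*\subseteq\rho^{-1}(U)$ for some $u\in\Sigma^*$.

  Lemma~\ref{lem:cover} gives complementary pairs for languages $K_i$ with
  union $U$. The letter $b$ depends only on $a$ and on the state of the DFA
  after $\rho(u)$. So we obtain a complementary pair for $\rho^{-1}(K_i)$ by
  running the DFA alongside each NFA and feeding both the corrected letters.
  These pairs have polynomial size. The union $\rho^{-1}(U)$ of their languages
  is regular and prefix-closed. Lemma~\ref{lem:thin} and Theorem~\ref{thm:nfa}
  complete the proof.
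  \qed
\end{proof}

\section{The monitorability problem of logics and two-way automata}
\label{sec:logics}

\begin{definition}
  Let $s(n)\ge\log n$. A specification formalism is \emph{translatable in space
  $s$} if some transducer, working in space $O(s(n))$, turns each specification
  of length $n$ into a complementary pair of NBAs for its language.
\end{definition}
When $\Sigma=2^{AP}$, we allow an NBA that serves as an assumption to carry
propositional formulae on its transitions. These can be expanded into letters
in polynomial space.

\begin{theorem}
  \label{thm:transfer}
  If a formalism is translatable in space $s$, its monitorability problem is
  decidable in space $O(s(n)^6)$. If $s$ is a polynomial, then monitorability
  under an assumption that is given as an NBA in the input is in PSpace as
  well.
\end{theorem}

\begin{proof}
  The translation has output length $2^{O(s(n))}$. Run the algorithm of
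  Theorem~\ref{thm:main} on this output, recomputing its symbols on demand.

  From an NBA for $M$, one can generate an NBA for $\overline M$ in polynomial
  space \cite{SVW}. The subset construction generates a DFA for $\pref(M)$ in
  polynomial space, where a subset is final if it contains a state with
  nonempty language. Now use Theorem~\ref{thm:assume} in the same way.
  \qed
\end{proof}

We rely on the following known translations. A two-way alternating parity
automaton of size $n$ has an equivalent NBA with $2^{n^{O(1)}}$ states
\cite{Vardi98,DK}. The same holds for a formula of length $n$ of LTL \cite{VW}
or of the linear-time $\mu$-calculus with past \cite{Vardi88,Vardi98}. In these
constructions, states have descriptions of polynomial length, and initial
states, final states and transitions can be recognised in polynomial space. So
the NBA can be written out in polynomial space. Formulae are complemented by
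negation, and alternating parity automata by dualisation. All three formalisms
are therefore translatable in polynomial space. So are NBAs, as a special case,
and $\omega$-regular expressions, which convert to NBAs in polynomial time.

\begin{theorem}
  \label{thm:complete}
  The monitorability problem is PSpace-complete for two-way alternating parity
  automata, for the linear-time $\mu$-calculus with past, and for LTL. In each
  case it remains PSpace-complete under an assumption given by an NBA.
\end{theorem}

\begin{proof}
  Membership follows from Theorem~\ref{thm:transfer}. For hardness, the
  assumption $\Sigma^\omega$ suffices. Hardness for automata already holds for
  NBAs \cite[Proposition~5]{DMW}. For the logics we use a variant of the
  reduction in \cite{Bauer}. Let $\varphi$ be an LTL formula and $a$ a new
  proposition, and put $\psi:=\ltlF\varphi\wedge\ltlG\ltlF a$. If $\varphi$ is
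  unsatisfiable, then $\psi$ defines the empty language, which is monitorable.
  Otherwise, every finite word can be continued to a model of $\psi$, by
  appending a model of $\varphi$ in which $a$ always holds. It can also be
  continued to a word that violates $\ltlG\ltlF a$. So $\psi$ is not
  monitorable. Satisfiability of LTL is PSpace-hard \cite{SC}, and LTL embeds
  into the $\mu$-calculus with linear growth.
  \qed
\end{proof}

The restriction on how the assumption is given cannot be dropped.

\begin{proposition}
  \label{prop:ltlass}
  Monitorability of an LTL formula under an assumption given by an LTL formula
  is ExpSpace-complete. Hardness holds even for the fixed specification
  $\ltlF c\vee\ltlG\ltlF a$.
\end{proposition}

\begin{proof}
  For membership, translate the assumption into an NBA of exponential size and
  apply Theorem~\ref{thm:transfer}.

  It is ExpSpace-hard to decide whether an LTL formula $\varphi$ is live, that
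  is, has no bad prefix \cite{DMW,KV}. Let $a$ and $c$ not occur in $\varphi$,
  and let $M$ be defined by $\varphi\vee\ltlG\neg c$. If $\varphi$ is live,
  then $\pref(M)=\Sigma^*$, and appending a letter that contains $c$ always
  yields a verdict. Otherwise $\varphi$ has a bad prefix $u$ in which $c$ never
  holds. The continuations of $u$ in $M$ are then exactly those in which $c$
  never holds. After any finite part of such a continuation, $\ltlG\ltlF a$ can
  still be made true or false within $M$. So the specification is not
  monitorable under $M$.
  \qed
\end{proof}

\section{The monitorability problem of visibly pushdown languages}
\label{sec:vpa}

Let $\Sigma$ now be partitioned into calls $\Sigma_c$, returns $\Sigma_r$ and
local letters $\Sigma_l$. A \emph{visibly pushdown automaton} (VPA) \cite{AM}
is a nondeterministic pushdown automaton that starts with an empty stack and
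makes one move per letter. On a call it pushes one symbol. On a return it pops
one symbol, or finds the stack empty and leaves it so. On a local letter it
leaves the stack unchanged. Only moves on returns may depend on the stack. A
\emph{B\"uchi VPA} accepts by visiting final states infinitely often. Products
and disjoint unions of VPAs are formed as for finite automata. We assume
$\Sigma_r\neq\emptyset$, since otherwise the stack is never read and
Theorem~\ref{thm:main} applies.

The set $\Omega$ of \emph{well-matched} words is the least set that contains
$\varepsilon$ and $\Sigma_l$, and that contains $ww'$ and $cwr$ whenever
$w,w'\in\Omega$, $c\in\Sigma_c$ and $r\in\Sigma_r$. In this section,
\[
\Delta:=(\Omega\cup\Sigma_r)^*
\]
is the monoid of words after which the stack is empty. For $w\in\Delta$, let
$\delta_\cA(w)$ contain $(p,p')$ if $w$ leads from $p$ with empty stack to
$p'$. This defines a morphism on $\Delta$, and profiles are defined as before.
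For $w\in\Omega$, the same relation describes the runs from any stack content,
which they neither read nor change. The profile of $cwr$ is computable in
polynomial time from that of $w$. The \emph{summary relation}
$\bigcup_{w\in\Omega}\delta_\cA(w)$ is computable in polynomial time, as a
least fixpoint along the definition of $\Omega$.

A \emph{$\Delta$-pair} for $K\subseteq\Delta$ consists of two VPAs on finite
words, accepting by final state, whose languages intersect $\Delta$ in $K$ and
in $\Delta\setminus K$, respectively. Such a $K$ is recognisable in $\Delta$.
The next two lemmas take the places of Lemma~\ref{lem:cover} and
Theorem~\ref{thm:nfa}.

\begin{lemma}
  \label{lem:vcover}
  From a complementary pair of B\"uchi VPAs for $L$, one can compute in
  polynomial time $\Delta$-pairs for sets whose union is $U(L)\cap\Delta$.
\end{lemma}

\begin{proof}
  Let $\cC$ be the disjoint union of the two automata, and $Q$ its state set.
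  The stack is empty after a word of $\Delta$. So the proof of
  Lemma~\ref{lem:cover} applies to $L$ and $\overline L$, with all sets of
  finite words intersected with $\Delta$, once we can do the following in
  polynomial time. Given $p\in Q$, decide whether $\cL(\cC(p))\neq\emptyset$
  and, if so, compute $\{q\mid\alpha_p\in\cL(\cC(q))\}$ for some
  $\alpha_p\in\cL(\cC(p))$. We adapt the usual emptiness test.

  The \emph{effect} of a nonempty $w\in\Omega$ is the set of triples $(q,b,q')$
  arising from the runs on $w$, where the run leads from $q$ to $q'$ and the
  bit $b$ tells whether it enters a final state. We build a list $B$ of
  nonempty well-matched words, storing only their effects. Start with the empty
  list. The candidates are the local letters and the words $cr$, $cwr$ and
  $ww'$ with $c\in\Sigma_c$, $r\in\Sigma_r$ and $w,w'\in B$. Their effects are
  computable from the stored ones. As long as some candidate has a triple that
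  no member of $B$ has, add it. There are at most $2|Q|^2$ additions. Each
  triple of $cwr$ or $ww'$ is obtained from a single triple of $w$ and, in the
  second case, a single triple of $w'$. By structural induction, every triple
  of every nonempty well-matched word thus occurs in the effect of a member of
  $B$.

  Every infinite word is a product of nonempty well-matched words, single
  returns and single calls, in which no single return comes after a single
  call. In any such product, the single returns are read on an empty stack, and
  the symbols pushed by the single calls are never read. On products whose
  well-matched factors lie in $B$, we can therefore simulate $\cC$ by an NBA
  $\cC'$ of polynomial size over the alphabet $B\cup\Sigma_c\cup\Sigma_r$. Its
  states are triples $(q,b,e)$. The bit $b$ tells whether a final state was
  entered during the last factor, and the states with $b=1$ are final. The bit
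  $e$ tells whether a single call has occurred, in which case single returns
  are blocked.

  If $\cC(p)$ has an accepting run, replace each well-matched factor of its
  input by a member of $B$ that has the triple used by the run. This shows that
  $\cL(\cC(p))\neq\emptyset$ if and only if $\cC'$ accepts some word from
  $(p,0,0)$. In that case, find such a word $uv^\omega$ with $u$ and $v$ of
  polynomial length, and let $\alpha_p$ be the word over $\Sigma$ that it
  denotes. Then $\alpha_p\in\cL(\cC(q))$ if and only if $\cC'$ accepts
  $uv^\omega$ from $(q,0,0)$. This is decidable in polynomial time.
  \qed
\end{proof}

\begin{lemma}
  \label{lem:vthin}
  Given a $\Delta$-pair of size $n$ for $K$, one can decide in time
  $n^{O(\log n)}$ whether $K$ is thin in $\Delta$.
\end{lemma}

\begin{proof}
  Let $(\cA,\cB)$ be the pair. We replace the infinitely many generators of
  $\Delta$ by a finite alphabet, and then apply Theorem~\ref{thm:nfa}.

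  Let $C:=\{(x,y)\in\Sigma^*\times\Sigma^*\mid xy\in\Delta\}$. For
  $(x,y)\in C$ and $w\in\Omega$, we have $xwy\in\Delta$. Let $V_\Omega$ be the
  space of functions on $\Omega$ generated by $\one$ and the functions
  $w\mapsto[xwy\in K]$ with $(x,y)\in C$. It is stable over the monoid
  $\Omega$. With $f$ it also contains $w\mapsto f(cwr)$, for $c\in\Sigma_c$ and
  $r\in\Sigma_r$, because $(x,y)\in C$ implies $(xc,ry)\in C$.

  Apply Lemma~\ref{lem:auy} with $X=\Omega$, and with $I$, $J$, $I_w$, $J_w$
  and $E$ defined as in the proof of Theorem~\ref{thm:nfa}. For
  $\gamma=(x,y)\in C$, let $I_\gamma$ contain $(p,p')$ if there is a stack
  content $\sigma$ such that, in $\cA$, the word $x$ leads from an initial
  configuration to $(p,\sigma)$ and $y$ leads from $(p',\sigma)$ to a final
  state. Define $J_\gamma$ likewise from $\cB$. Then $\cA$ accepts $xwy$
  exactly if $I_w\cap I_\gamma\neq\emptyset$, and correspondingly for $\cB$. So
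  (a) and (b) follow as before. The relation $E$ is given by the summary
  relation of the product of $\cA$ and $\cB$. We obtain fingerprints of length
  $D=n^{O(\log n)}$, computable from profiles, in which every function of
  $V_\Omega$ is linear.

  Start with $W:=\{\varepsilon\}$, again storing only profiles. As long as some
  word in $\Sigma_l\cup WW\cup\Sigma_cW\Sigma_r$ has a fingerprint that is not
  a linear combination of the fingerprints of $W$, add it to $W$. This stops
  with $|W|\le D$, after time $(nD)^{O(1)}$. At that point $W$ spans
  $\Sigma_l\cup WW\cup\Sigma_cW\Sigma_r$ with respect to $V_\Omega$. If $W$
  spans $\{w\}$ and $\{w'\}$, then $WW$ spans $\{ww'\}$ by
  Lemma~\ref{lem:span}(i), and $cWr$ spans $\{cwr\}$ by the closure property
  above. By structural induction, $W$ spans $\Omega$.

  Now consider the space $V^+(K)$ of functions on $\Delta$. Its members
  restrict to members of $V_\Omega$. So, with respect to $V^+(K)$, the set
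  $\Gamma:=W\cup\Sigma_r$ spans $\Omega\cup\Sigma_r$. By
  Lemma~\ref{lem:span}(i), the submonoid $\Delta'$ generated by $\Gamma$ spans
  $\Delta$. Regard $\Gamma$ as an alphabet, and let $K'\subseteq\Gamma^*$ be
  the inverse image of $K$ under the natural morphism from $\Gamma^*$ onto
  $\Delta'$. By Lemma~\ref{lem:span}(iii), $K$ is not thin if and only if some
  linear combination of the $\chi_{x,y}$ with $x,y\in\Delta'$ equals $1$ on
  $\Delta'$. This says precisely that $\one\in V(K')$. By
  Lemma~\ref{lem:linear}, $K$ is thin in $\Delta$ if and only if $K'$ is thin
  in $\Gamma^*$.

  The profiles of the members of $\Gamma$ are the transition relations of a
  complementary pair of NFAs for $K'$. These have at most $n$ states and at
  most $D+n$ letters. Theorem~\ref{thm:nfa} therefore gives the answer in time
  $n^{O(\log n)}$.
  \qed
\end{proof}

\begin{theorem}
  \label{thm:vpa}
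  Let $L$ be given by a complementary pair of B\"uchi VPAs of size $n$. Whether
  $L$ is monitorable can be decided in time $n^{O(\log n)}$.
\end{theorem}

\begin{proof}
  Appending sufficiently many returns takes any finite word into $\Delta$.
  Extensions of ugly words are ugly, so if there is an ugly word, there is one
  in $\Delta$. Extensions of good or bad prefixes are again good or bad, so
  $x\in\Delta$ is ugly if and only if $x\Delta\subseteq U(L)\cap\Delta$. The
  set $U(L)\cap\Delta$ is prefix-closed within $\Delta$. It is also
  recognisable, being the union of the finitely many sets from
  Lemma~\ref{lem:vcover}. By Lemma~\ref{lem:thin}, $L$ is monitorable if and
  only if each of these sets is thin in $\Delta$. Lemma~\ref{lem:vthin} decides
  this.
  \qed
\end{proof}

The logic NWTL \cite{NWTL} is interpreted over words whose positions are marked
as calls, returns or local. It has next and previous operators, both along the
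word and along the edges from calls to their matching returns. It also has
until and since operators along \emph{summary paths}, which are the shortest
forward paths that use these two kinds of edges. Any two positions are joined
by a summary path, so $\ltlF$ and $\ltlG$ are definable. We evaluate formulae
at the first position of infinite words. Satisfiability of NWTL is
ExpTime-complete, and each formula can be translated in exponential time into a
B\"uchi nested word automaton, and hence into a B\"uchi VPA
\cite[Sec.~5]{NWTL}. Such translations also exist for the logics CaRet
\cite{CaRet,NWTL} and VLDL \cite{WZ}.

\begin{theorem}
  \label{thm:nwtl}
  The monitorability problem of NWTL is ExpTime-complete. Those of CaRet and
  VLDL are in ExpTime.
\end{theorem}

\begin{proof}
  For the upper bounds, translate the formula and its negation. For a formula
  of length $k$, the resulting pair has size $n=2^{k^{O(1)}}$, and
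  Theorem~\ref{thm:vpa} needs time $n^{O(\log n)}=2^{k^{O(1)}}$.

  For hardness, let $\varphi$ be an NWTL formula, let $\#$ and $a$ be new
  propositions, and put $\nu:=\ltlX\ltlG\neg\#$. If $\#$ holds for the last
  time at position $i$, then $\nu$ holds exactly at the positions $j\ge i$.
  Obtain $\varphi'$ from $\varphi$ by conjoining $\nu$ to the argument of every
  previous operator and to the right argument of every since operator. Matching
  edges and summary paths between positions $j\ge i$ depend only on the suffix
  that starts at $i$. By induction on subformulae, $\varphi'$ holds at $i$ if
  and only if this suffix satisfies $\varphi$. Put
  \[
  \psi:=\ltlF(\#\wedge\nu\wedge\varphi')\wedge\ltlG\ltlF a .
  \]
  If $\varphi$ is unsatisfiable, so is $\psi$, which is then monitorable.
  Otherwise, any finite word can be continued by a model of $\varphi$ in which
  $a$ always holds and $\#$ holds at the first position only. The result
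  satisfies $\psi$. The word can also be continued so as to violate
  $\ltlG\ltlF a$. Hence $\psi$ is not monitorable.
  \qed
\end{proof}

\section{Conclusions}
\label{sec:end}

For a single B\"uchi automaton, monitorability is PSpace-complete. Once an
automaton for the complement is available, polylogarithmic space suffices. The
polynomial-space bound stated in \cite{Bauer} is thus independent of the
particular features of LTL or of its tableau. It holds whenever a specification
and its negation can be translated into B\"uchi automata in polynomial space,
it survives assumptions given by B\"uchi automata, and it has an
exponential-time counterpart for the three logics of calls and returns
considered above.

The algorithms answer the decision problem only, and do not construct a
monitor. We have also not shown that the bounds of Theorem~\ref{thm:main} are
optimal. In particular, it remains open whether monitorability of a
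complementary pair can be decided in polynomial time.

\begin{thebibliography}{99}

\bibitem{AUY}
A.~V. Aho, J.~D. Ullman, and M.~Yannakakis.
On notions of information transfer in VLSI circuits.
In \emph{Proc.\ STOC}, pages 133--139, 1983.

\bibitem{NWTL}
R.~Alur, M.~Arenas, P.~Barcel\'o, K.~Etessami, N.~Immerman, and L.~Libkin.
First-order and temporal logics for nested words.
\emph{Logical Methods in Computer Science}, 4(4), 2008. Revised version:
arXiv:0811.0537.

\bibitem{CaRet}
R.~Alur, K.~Etessami, and P.~Madhusudan.
A temporal logic of nested calls and returns.
In \emph{Proc.\ TACAS}, 2004.

\bibitem{AM}
R.~Alur and P.~Madhusudan.
Visibly pushdown languages.
In \emph{Proc.\ STOC}, pages 202--211, 2004.

\bibitem{Bauer}
A.~Bauer.
Monitorability of $\omega$-regular languages.
arXiv:1006.3638, 2010.

\bibitem{BLS}
A.~Bauer, M.~Leucker, and C.~Schallhart.
Runtime verification for LTL and TLTL.
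\emph{ACM Transactions on Software Engineering and Methodology}, 20(4), 2011.

\bibitem{BPR}
J.~Berstel, D.~Perrin, and C.~Reutenauer.
\emph{Codes and Automata}.
Cambridge University Press, 2010.

\bibitem{Borodin}
A.~Borodin.
On relating time and space to size and depth.
\emph{SIAM Journal on Computing}, 6(4):733--744, 1977.

\bibitem{DK}
C.~Dax and F.~Klaedtke.
Alternation elimination by complementation.
In \emph{Proc.\ LPAR}, LNCS 5330, pages 214--229, 2008.

\bibitem{DMW}
V.~Diekert, A.~Muscholl, and I.~Walukiewicz.
A note on monitors and B\"uchi automata.
In \emph{Proc.\ ICTAC}, 2015. arXiv:1507.01020.

\bibitem{HS}
T.~A. Henzinger and N.~E. Sara\c{c}.
Monitorability under assumptions.
In \emph{Proc.\ RV}, 2020.

\bibitem{KRS}
J.-Y. Kao, N.~Rampersad, and J.~Shallit.
On NFAs where all states are final, initial, or both.
\emph{Theoretical Computer Science}, 410:5010--5021, 2009.

\bibitem{KM}
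S.~Kiefer and C.~Mascle.
On nonnegative integer matrices and short killing words.
\emph{SIAM Journal on Discrete Mathematics}, 35(2), 2021. arXiv:1808.00940.

\bibitem{KR}
S.~Kiefer and A.~Ryzhikov.
Spectral and combinatorial methods for efficiently computing the rank of
unambiguous finite automata.
arXiv:2511.09703, 2025.

\bibitem{Kozen}
D.~Kozen.
Lower bounds for natural proof systems.
In \emph{Proc.\ FOCS}, pages 254--266, 1977.

\bibitem{KV}
O.~Kupferman and G.~Vardi.
On relative and probabilistic finite counterability.
In \emph{Proc.\ CSL}, 2015.

\bibitem{Mulmuley}
K.~Mulmuley.
A fast parallel algorithm to compute the rank of a matrix over an arbitrary
field.
\emph{Combinatorica}, 7(1):101--104, 1987.

\bibitem{PH}
D.~Peled and K.~Havelund.
Refining the safety--liveness classification of temporal properties according
to monitorability.
In \emph{Models, Mindsets, Meta}, LNCS 11200, pages 218--234, 2019.

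\bibitem{PZ}
A.~Pnueli and A.~Zaks.
PSL model checking and run-time verification via testers.
In \emph{Proc.\ FM}, LNCS 4085, pages 573--586, 2006.

\bibitem{Sch}
M.-P. Sch\"utzenberger.
On the definition of a family of automata.
\emph{Information and Control}, 4:245--270, 1961.

\bibitem{SC}
A.~P. Sistla and E.~M. Clarke.
The complexity of propositional linear temporal logics.
\emph{Journal of the ACM}, 32(3):733--749, 1985.

\bibitem{SVW}
A.~P. Sistla, M.~Y. Vardi, and P.~Wolper.
The complementation problem for B\"uchi automata with applications to temporal
logic.
\emph{Theoretical Computer Science}, 49:217--237, 1987.

\bibitem{Vardi88}
M.~Y. Vardi.
A temporal fixpoint calculus.
In \emph{Proc.\ POPL}, pages 250--259, 1988.

\bibitem{Vardi98}
M.~Y. Vardi.
Reasoning about the past with two-way automata.
In \emph{Proc.\ ICALP}, LNCS 1443, pages 628--641, 1998.

\bibitem{VW}
M.~Y. Vardi and P.~Wolper.
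Reasoning about infinite computations.
\emph{Information and Computation}, 115(1):1--37, 1994.

\bibitem{WZ}
A.~Weinert and M.~Zimmermann.
Visibly linear dynamic logic.
\emph{Theoretical Computer Science}, 747, 2018. arXiv:1512.05177.

\end{thebibliography}

\end{document}
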